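\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\parent}{\operatorname{parent}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\mainmatter
\title{Optimal Parallel Query in the Suffix Tree\\ on the CRCW PRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the worst-case time that $p$ processors of a CRCW PRAM need to look up a query string of length $m$, stored one character per cell, in a preprocessed text of length $n\ge m$. For $p\le m^{O(1)}$ and integer alphabets of size between $2$ and $n^{O(1)}$, it is
\[
\Theta\Bigl(\frac mp+\min\Bigl\{\lg m,\ \lg\lg n+\frac{\lg m}{\lg\lg m},\ \frac{\lg n}{\lg m}\Bigr\}\Bigr).
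\]
The upper bound is attained by a deterministic query with $O(m)$ work in a suffix tree augmented to $O(n)$ words. With $m$ processors it never exceeds $O(\sqrt{\lg n/\lg\lg n})$, whereas $\Omega(\lg m)$ time is unavoidable without concurrent writes. The lower bound holds even for binary texts, randomized queries and unlimited space.
\keywords{parallel pattern matching, suffix tree, CRCW PRAM, lower bound}
\end{abstract}

\section{Introduction}

A pattern matching query asks whether, how often and where a string of length $m$ appears in a text of length $n$. Without an index, the work grows with $n$. With an index such as the suffix tree it drops to $O(m)$, but the usual search follows one edge at a time. We ask how fast $p$ processors can answer a single query while keeping the work at $O(m)$ and the index at $O(n)$ words.

Matching without an index has long had work-optimal parallel algorithms \cite{Vishkin}, even constant-time ones once the pattern is preprocessed \cite{Galil}. Parallel queries in an index were introduced by Jekovec and Brodnik \cite{JB}. Their main theorem gives $O(\frac mp\lg p)$ time, $O(m\lg p)$ work and $O(n\lg p)$ space on the CREW PRAM. Fischer, K\"oppl and Kurpicz \cite{FKK} obtained $O(m/p+\lg p+\lg\lg p\lg\lg n)$ time in linear space. Using fingerprints, Christiansen and Farach-Colton \cite{CF} reached $O(m)$ work, $O(m/p+\lg m)$ time and $O(n)$ space without concurrent writes. For such machines this time is optimal: a query in the text $0^n$ computes the OR of $m$ bits, which takes $\Omega(\lg m)$ steps on a CREW PRAM with any number of processors \cite{CDR}. A faster query must therefore write concurrently. Eppstein et al.\ \cite{EGGK} do so in a parallel version of the string B-tree \cite{FG}, and state $O(\lg n/\lg\lg n)$ parallel time for prefix search among $n$ strings.

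This paper settles the query time on the CRCW PRAM. Throughout, $4\le m\le n$, the alphabet consists of integers below $n^{O(1)}$, and the query is stored one character per cell. Let
\[
\lambda(n,m)=\min\Bigl\{\lg m,\ \lg\lg n+\frac{\lg m}{\lg\lg m},\ \frac{\lg n}{\lg m}\Bigr\}.
\]
We prove the following.
\begin{enumerate}
\item One index of $O(n)$ words, independent of $m$ and $p$, supports a deterministic query with $O(m)$ work and $O(m/p+\lambda(n,m))$ time on the common CRCW PRAM. The query finds the longest prefix of the query string that occurs in the text, and its node in the suffix tree (Theorem~\ref{thm:upper}).
\item For all $n$, $m$ and $p\le m^{O(1)}$ there is a binary text for which merely deciding whether the query occurs takes $\Omega(m/p+\lambda(n,m))$ time. This holds for bounded-error randomized algorithms on the priority CRCW PRAM, with unlimited space, word size and local computation (Theorem~\ref{thm:lower}).
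\end{enumerate}
The optimal time with $p=m$ thus has four regimes:
\[
\lambda(n,m)=\begin{cases}
\Theta(\lg m)&\text{if }\lg m\le\lg\lg n,\\
\Theta(\lg\lg n)&\text{if }\lg\lg n\le\lg m\le\lg\lg n\lg\lg\lg n,\\
\Theta(\lg m/\lg\lg m)&\text{if }\lg\lg n\lg\lg\lg n\le\lg m\le\sqrt{\lg n\lg\lg n},\\
\Theta(\lg n/\lg m)&\text{if }\sqrt{\lg n\lg\lg n}\le\lg m.
\end{cases}
\]
It is $o(\lg m)$ exactly when $m$ is superpolylogarithmic in $n$, and its maximum over $m$ is $\Theta(\sqrt{\lg n/\lg\lg n})$.

The first term of $\lambda$ is the bound of \cite{CF}. The second comes from combining their approach with sublogarithmic prefix summation in the spirit of Cole and Vishkin \cite{CV}. The third follows the method of \cite{FG,EGGK}, to which we add that the fan-out can be chosen at query time. The main technical contribution is the lower bound, which builds on Beame and H{\aa}stad \cite{BH}. Their parity bound does not suffice, because a text has room for all even-weight strings only up to length about $\lg n$. We construct a much smaller set of even-weight strings that is hard for all programs at once. The closest result we know is that of Andersson et al.\ \cite{AMRT}, who turned the weakness of shallow circuits into a tight $\Theta(\sqrt{\lg n/\lg\lg n})$ bound for static dictionaries. Their machine is a sequential RAM with a fixed set of $\mathrm{AC}^0$ instructions and at most quasipolynomial space. Ours is parallel, and its instructions may depend on the text. We know of no earlier tight bound for text index queries with concurrent writes.

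\section{Notation and Preliminaries}

The text $T$ and the query $Q$ are strings over $\Sigma=\{0,\dots,\sigma-1\}$, where $2\le\sigma\le n^{O(1)}$. Positions start at $1$, and $X[i,j]=X[i]\cdots X[j]$. The length of the longest common prefix of $X$ and $Y$ is $\lcp(X,Y)$. Logarithms are binary, and space is counted in words of $\Theta(\lg n)$ bits.

\subsection{Suffix Tree and the Query}

We append a delimiter $\$\notin\Sigma$ to $T$, put $N=n+1$, and denote the sorted suffixes of $T\$$ by $S_1<\dots<S_N$. The \emph{suffix tree} is their path compressed trie. The \emph{label} of a node is the string spelled from the root to it. The \emph{locus} of a substring $X$ is the highest node whose label starts with $X$. For a node $\omega$, let $\key(\omega)$ be the shortest string with locus $\omega$. It is empty for the root, and otherwise it is the label of $\parent(\omega)$ followed by one character.

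We store the text, the suffix array, and with every node the length of its label and the interval of ranks of its leaves. We also support lowest common ancestors, and hence $\lcp(S_i,S_j)$, in constant time. All this takes $O(n)$ space and construction time \cite{FFM,BF}.

A \emph{query} returns the largest $\ell$ such that $Q[1,\ell]$ occurs in $T$, together with the locus of $Q[1,\ell]$. If $\ell=m$, the interval of the locus gives the number $\mathit{occ}$ of occurrences, and they can be listed in $O(1+\mathit{occ}/p)$ further time.

\subsection{Parallel Primitives}

On the \emph{common} CRCW PRAM, processors that write to one cell in the same step must write the same value. On this machine the leftmost or rightmost $1$ among $k$ bits can be found in $O(1)$ time and $O(k)$ work \cite{FRW}. The same then holds for the first mismatch of two strings of length $k$.

We describe algorithms by their time $t$ and work $W$. Each step runs over an array of known dimensions, so $p$ processors need $O(W/p+t)$ time \cite{Brent}. Parameters that depend only on $n$ and a length up to $N$, such as rounded logarithms and roots, are tabulated in $O(n)$ words.

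\subsection{Perfect Hashing}

A static dictionary with $d$ keys of $O(1)$ words each can be built in $O(d)$ expected time, so that it takes $O(d)$ space and a lookup takes $O(1)$ worst-case time \cite{FKS}.

\section{Parallel Query with Fingerprints}

As in \cite{CF}, we look up fingerprints of the prefixes of $Q$ and compare the outcome with the text. Two things need care. Prefixes that do not occur in $T$ may produce false hits, and the fingerprints may be much wider than $\lg m$ bits.

\subsection{Preprocessing}

Let $w=O(\lg n)$ be the least number of the form $2\cdot3^j$ with $2^w>\max\{\sigma,2N^4\}$. We work in the field $\mathbb F=\mathrm{GF}(2^w)$, defined by the irreducible polynomial $z^w+z^{w/2}+1$ \cite{vanLint}. Characters, including $\$$, are identified with distinct field elements. Addition is bitwise XOR. To multiply in constant time, we cut the operands into $O(1)$ pieces of $\lfloor\frac12\lg n\rfloor$ bits and tabulate all products for each pair of piece positions. The tables take $O(n)$ space and $O(n\lg n)$ time to fill.

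For nonzero $r\in\mathbb F$, the \emph{fingerprint} \cite{KR} of $X$ is $\varphi(X)=\sum_i X[i]r^i$. We store $r^i$ and $r^{-i}$ for $0\le i\le N$. For nonempty $X$, let $h$ be the largest power of two not exceeding $|X|$, and define
\[
\sig(X)=\bigl(|X|,\ \varphi(X[1,h]),\ \varphi(X[|X|-h+1,|X|])\bigr).
\]
We have $\varphi(X[a+1,b])=r^{-a}\bigl(\varphi(X[1,b])+\varphi(X[1,a])\bigr)$. Hence the fingerprints of the prefixes of a string give $\sig$ of any of its substrings in constant time. The next lemma is standard, see \cite{BGSV}.

\begin{lemma}\label{lem:sig}
In $O(n\lg n)$ expected time we can find $r$ such that $\sig$ is injective on the nonempty substrings of $T\$$.
\end{lemma}
\begin{proof}
The two pieces in $\sig(X)$ cover $X$. So it suffices that, for each power of two $h$, distinct substrings of length $h$ have distinct fingerprints. There are at most $N^3$ such pairs in total. Each collides only at the at most $N$ roots of a nonzero polynomial, so at least half of all $r$ are suitable. To test a random $r$, we name the substrings of length $h=1,2,4,\dots$ by doubling \cite{KMR}, radix sort them by fingerprint, and check that equal fingerprints have equal names. This takes $O(n)$ time for each $h$. \qed
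\end{proof}

We fix such an $r$ and store a dictionary that maps $\sig(\key(\omega))$ to $\omega$ for every node $\omega$ other than the root.

\subsection{Query}

Algorithm~\ref{alg:fp} answers the query. We call $i\in\{0,\dots,m\}$ a \emph{hit} if $\omega_i\ne\mathrm{nil}$. In that case $|\key(\omega_i)|=i$, because $\sig$ records the length. A hit $i\ge1$ is an \emph{orphan} if $\omega_j\ne\parent(\omega_i)$ for $j=|\key(\parent(\omega_i))|$. Note that $j<i$.

\begin{algorithm}[htb]
\KwIn{query string $Q$}
compute $\varphi(Q[1,i])$ for all $i\le m$\;
$\omega_0\leftarrow$ root\;
\ForPar{$i\in\{1,\dots,m\}$}{
$\omega_i\leftarrow$ the node stored under $\sig(Q[1,i])$, or nil\;
}
$b\leftarrow$ the smallest orphan, or $m+1$ if there is none\;
$a\leftarrow$ the largest hit below $b$\;
$\ell'\leftarrow\lcp(Q,S)$, where $S$ is the leftmost suffix in the subtree of $\omega_a$\;
\Return{$\ell'$ and $\omega_i$ for the largest hit $i\le\ell'$}\;
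\caption{Parallel query with fingerprints.}\label{alg:fp}
\end{algorithm}

\begin{lemma}
Algorithm~\ref{alg:fp} is correct for every $Q$.
\end{lemma}
\begin{proof}
Let $\ell$ and the node $\nu$ be the correct answer. For $i\le\ell$ the string $Q[1,i]$ occurs in $T$. By Lemma~\ref{lem:sig}, such an $i$ is a hit exactly when $Q[1,i]$ is the key of a node, and then $\omega_i$ is that node. The hits up to $\ell$ therefore give exactly the nodes on the path from the root to $\nu$. None of them is an orphan, so $b>\ell$.

Consider the nodes $\omega_i$ of all hits $i<b$. This set is closed under taking parents. It contains at most one child of any node, since siblings have keys of equal length. So it is a path from the root, which contains $\nu$ and ends in $\omega_a$. Hence $S$ starts with $Q[1,\ell]$, and the maximality of $\ell$ gives $\ell'=\ell$. The last line then returns $\nu$. \qed
\end{proof}

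The first line of the algorithm asks for the prefix sums of the values $Q[i]r^i$. Sums in $\mathbb F$ have no carries, so the $w$ bit positions can be handled separately. We first shorten the sequence enough to pay for this.

\begin{lemma}\label{lem:prefix}
The prefix sums of $m$ elements of $\mathbb F$ can be computed with $O(m)$ work in $O(\lg\lg n+\lg m/\lg\lg m)$ time on the common CRCW PRAM, given a table of the parities of the binary representations of all integers below $n$.
\end{lemma}
\begin{proof}
Let $g=\lceil\sqrt{\lg m}\rceil\ge2$ and $L=wg2^g$. We cut the sequence into $K=\lceil m/L\rceil$ blocks of length at most $L$, and compute the prefix sums within each block with a binary tree. This takes $O(m)$ work and $O(\lg L)=O(\lg\lg n+\sqrt{\lg m})$ time. If $K=1$ we are done. Otherwise $KL\le2m$, and we need the prefix sums of the $K$ block totals.

The prefix parities of $g$ bits can be found in $O(1)$ time and $O(g2^g)$ work. For each $y\in\{0,1\}^g$, a group of $g$ processors compares $y$ with the given bits and crosses $y$ out on a mismatch. The group of the only surviving $y$ then reads the answers from the table, which is large enough because $2^g\le n$.

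For each bit position we place a $g$-ary tree over the $K$ corresponding bits of the block totals. On the way up, each node computes the prefix parities of its children's parities as above. On the way down, each node receives the parity of all leaves to its left. A tree has $O(K)$ nodes and height $O(\lg m/\lg\lg m)$, so all $w$ trees together take $O(wKg2^g)=O(m)$ work.

Finally, each block assembles its $w$ resulting bits into a field element, in $O(\lg w)$ time and $O(w)$ work, and adds this element to each of its local prefix sums. \qed
\end{proof}

\paragraph{Time and Work Complexity.}
Apart from the prefix sums, Algorithm~\ref{alg:fp} spends constant time on each position and makes four searches for a leftmost or rightmost $1$. This is $O(1)$ time and $O(m)$ work. For the prefix sums we use the faster of Lemma~\ref{lem:prefix} and a single binary tree. If binary trees are used for the four searches as well as the sums, no concurrent writes occur, and we recover the $O(m/p+\lg m)$ bound on the CREW PRAM.

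\paragraph{Space Complexity.}
The dictionary has $O(n)$ entries and the tables take $O(n)$ words. A query needs $O(m)$ temporary words.

\begin{theorem}\label{thm:fp}
With an index of $O(n)$ words, a query takes $O(m)$ work and $O(\min\{\lg m,\ \lg\lg n+\lg m/\lg\lg m\})$ time on the common CRCW PRAM.
\end{theorem}

\section{Parallel Query with Multiway Search}

For long queries we avoid fingerprints and search the suffix array with fan-out $B=\lceil m^{1/4}\rceil\ge2$. As in the string B-tree \cite{FG}, each round compares the query with only one suffix, and resumes where the previous comparison stopped. Since $B$ depends on the query, we store no B-tree. We select the suffix by pairwise duels instead.

Let $\bot$ and $\top$ be new characters, respectively smaller and larger than all others. We search for strings $P$ that consist of a prefix of $Q$ followed by $\bot$ or $\top$. Among $P,S_1,\dots,S_N$, no string is a prefix of another. A search returns $\rank(P)$, the number of suffixes smaller than $P$, and $\max_i\lcp(P,S_i)$.

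Three searches answer the query. The search for $Q\bot$ gives $\ell$. For $X=Q[1,\ell]$, the suffixes that start with $X$ have ranks $\rank(X\bot)+1$ to $\rank(X\top)$. The locus of $X$ is the lowest common ancestor of the two leaves with these ranks.

\subsection{Duels}

For $i<j$, let $h=\lcp(S_i,S_j)$. The \emph{duel} between $i$ and $j$ is won by $j$ if $h<|P|$ and $P[h+1]=S_j[h+1]$, and by $i$ otherwise. It takes constant time.

\begin{lemma}\label{lem:duel}
In every nonempty set $I$ of ranks, exactly one $z\in I$ wins all its duels. For every $j\in I$ we have $\lcp(P,S_j)=\min\{\lcp(P,S_z),\lcp(S_z,S_j)\}$.
\end{lemma}
\begin{proof}
Descend in the path compressed trie of the suffixes with ranks in $I$. At a node whose label has length $h$, take the edge starting with $P[h+1]$ if this character and this edge exist, and the leftmost edge otherwise. Let $S_z$ be the leaf reached. Consider the node at which another $S_j$ branches off. If the descent took a matching edge there, then $S_z[h+1]=P[h+1]\ne S_j[h+1]$, and $z$ wins. Otherwise neither suffix matches and $z<j$, so $z$ wins again. Every other rank loses to $z$, so $z$ is unique.

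Suppose $\lcp(P,S_j)>\lcp(P,S_z)=h$. Then $\lcp(S_j,S_z)=h$ and $S_j[h+1]=P[h+1]\ne S_z[h+1]$, so $j$ would beat $z$. Therefore $\lcp(P,S_j)\le\lcp(P,S_z)$. As $P$ and $S_z$ agree on their first $\lcp(P,S_z)$ characters, the formula follows. \qed
\end{proof}

\subsection{Query}

\begin{algorithm}[htb]
\KwIn{string $P$}
$(a,b,h)\leftarrow(1,N,0)$\;
\Repeat{$b=a+1$}{
$d\leftarrow\lceil(b-a)/B\rceil$\;
$I\leftarrow\{a+jd : j\ge0,\ a+jd<b\}\cup\{b\}$\;
play all duels in $I$, cross out the losers, and let $z$ be the survivor\;
$h\leftarrow\lcp(P,S_z)$, comparing from position $h+1$ on\;
decide for every $j\in I$ whether $S_j<P$\;
\lIf{$P<S_j$ for all $j\in I$}{\Return{$(0,h)$}}
\lIf{$S_j<P$ for all $j\in I$}{\Return{$(N,h)$}}
$(a,b)\leftarrow$ the consecutive elements of $I$ with $S_a<P<S_b$\;
}
\Return{$(a,h)$}\;
\caption{Multiway search.}\label{alg:ms}
\end{algorithm}

Algorithm~\ref{alg:ms} performs one search. By Lemma~\ref{lem:duel}, $\lcp(P,S_z)$ is the maximum of $\lcp(P,S_j)$ over $j\in I$. In a sorted list this maximum is attained at a lexicographic neighbour of $P$. A completed round therefore ends with
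\[
S_a<P<S_b\quad\text{and}\quad h=\max\{\lcp(P,S_a),\lcp(P,S_b)\}.
\]
The next set $I$ contains $a$ and $b$, so its survivor shares at least $h$ characters with $P$. This justifies resuming at position $h+1$. The two early exits can occur only in the first round, where $1,N\in I$. At every exit, $I$ contains the neighbours of $P$ among all suffixes, so the returned values are correct.

\paragraph{Time and Work Complexity.}
Each round replaces $b-a$ by at most $\lceil(b-a)/B\rceil$. There are thus at most $R=\lceil\log_B n\rceil=O(\lg n/\lg m)$ rounds. Since $|I|\le B+1$, the duels of a round take $O(1)$ time and $O(\sqrt m)$ work. Lemma~\ref{lem:duel} gives the first mismatch of $P$ with each $S_j$, $j\in I$, and hence their order, in constant time.

Following \cite{EGGK}, we compare $P$ and $S_z$ in consecutive windows of $\lceil m/R\rceil$ characters, each in constant time. One window per round contains a mismatch. Every other window advances $h$ by its full length, which happens at most $R$ times in the whole search because $h\le m$. The search therefore takes $O(R)$ time and $O(m+R\sqrt m)$ work. The work is $O(m)$ if $\lg n/\lg m\le\lg m$.

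\paragraph{Space Complexity.}
Only the structures of Section~2 and $O(m)$ temporary words are used.

\medskip
We use multiway search when $\lg n/\lg m$ is the smallest term of $\lambda(n,m)$. It is then at most $\lg m$, as required. In all other cases we use Theorem~\ref{thm:fp}. This proves the upper bound.

\begin{theorem}\label{thm:upper}
A text of length $n$ over an integer alphabet of size $n^{O(1)}$ has an index of $O(n)$ words, constructible in $O(n\lg n)$ expected sequential time, with the following property. For all $4\le m\le n$ and $p\ge1$, a common CRCW PRAM with $p$ processors answers every query of length $m$ deterministically, with $O(m)$ work and in $O(m/p+\lambda(n,m))$ time.
\end{theorem}

\section{Lower Bound for Parallel Query}

We use the \emph{ideal PRAM} of \cite{BH}. It has $p$ processors and any number of cells of unbounded size. In one step, each processor reads a cell chosen by its state, moves to a new state determined by the old state and the value read, and may then write. The address and the value written are determined by the new state. Among several writers to a cell, the one with the lowest number succeeds.

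Initially $m$ cells hold the characters of $Q$. The contents of all other cells, the initial states and the program are independent of $Q$, but may depend on $T$ and $m$ in any way. The machine accepts if a designated cell outside the input holds $1$ at the end. A \emph{$t$-step algorithm} is a probability distribution over such programs with $t$ steps. On every input it must be correct with probability at least $2/3$. This model covers every index, including randomized ones, and the machine of Theorem~\ref{thm:upper}.

Fix $n$, $m$ and $p$. Let $t^*$ be the least $t$ such that every binary text of length $n$ has a $t$-step algorithm deciding whether a given $Q\in\{0,1\}^m$ occurs in it.

\begin{lemma}\label{lem:read}
$t^*\ge m/(3p)$. In particular, $t^*\ge1$.
\end{lemma}
\begin{proof}
Let $T=0^n$. On $Q=0^m$ a program reads at most $pt^*$ cells. Flipping a uniformly random character changes its answer with probability at most $pt^*/m$. The acceptance probability of the algorithm must change by at least $1/3$. \qed
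\end{proof}

We will use two standard tail bounds for a sum of $\kappa$ independent $0/1$ variables with expected sum $\mu$. The sum is at least $\mu+\delta\kappa$ with probability at most $e^{-2\delta^2\kappa}$ (Hoeffding). It is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff).

\subsection{From Sets to Texts}

Until Section~\ref{sec:combine} we assume $m\ge2^{10}$. We put
\[
k=\lfloor(m-3)/2\rfloor,\qquad s=\lceil\lg\max\{p,m\}\rceil\ge10.
\]
A set $D\subseteq\{0,1\}^k$ is \emph{$t$-hard} if no $t$-step algorithm with $p$ processors decides membership in $D$, where the input is given one bit per cell.

\begin{lemma}\label{lem:text}
Every $t^*$-hard set has more than $n/m$ elements.
\end{lemma}
\begin{proof}
Let $|D|\le n/m$. For $x\in\{0,1\}^k$ let $E(x)=110\,x_10\,x_20\cdots x_k0$, with one more $0$ if needed to reach length $m$. Let $T$ be the concatenation of the blocks $E(x)$ for $x\in D$, padded with zeros to length $n$. The string $11$ occurs in $T$ only at the starts of blocks. Hence $E(x)$ occurs in $T$ if and only if $x\in D$. Every character of $E(x)$ is a constant or a bit of $x$, and each bit is used once. The $t^*$-step algorithm for $T$ thus decides membership in $D$. \qed
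\end{proof}

It remains to find small hard sets. We give two constructions.

\subsection{Hard Sets by Counting}

The first construction is the counting bound for almost all Boolean functions \cite{Beame,BH}, in a form that tolerates errors.

\begin{lemma}\label{lem:count}
There is an absolute constant $c_1$ such that, for all integers $t\ge1$ and $u$ with $c_1s2^t\le u\le k$, there is a $t$-hard set with at most $2^u$ elements.
\end{lemma}
\begin{proof}
Fix the last $k-u$ input bits to $0$ and consider a deterministic program. Suppose that after $j$ steps, over all inputs, each processor has at most $A_j$ possible states and each cell has at most $A_j$ possible contents. We may take $A_0=2$. After one more step a processor has at most $A_j^2$ states, and a cell has at most $pA_j^2+A_j$ contents. So we may take $A_{j+1}=2pA_j^2$, that is, $2pA_j=(4p)^{2^j}$. Thus $A_t$, $p$, $t$ and $u$ are all at most $M=2^{2s2^t}$.

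Over all runs of $t$ steps, only $M^{O(1)}$ states occur. They name only $M^{O(1)}$ addresses, and only $M^{O(1)}$ values are sent to or found at these addresses and the answer cell. Renumber these states, addresses and values consecutively, keeping the values $0$ and $1$. The runs are then determined by tables of $M^{O(1)}$ bits. The tables give the initial states, the initial content of each relevant cell (a constant or the index of an input bit), the answer cell, and the read, transition and write rules. Consequently, for an absolute constant $c_0$, all $t$-step programs together compute at most $2^{M^{c_0}}$ functions on $\{0,1\}^u$. With $c_1=2c_0+1$ we have $M^{c_0}\le2^{u-10}$.

Choose $D$ uniformly among the subsets of $\{0,1\}^u\times\{0\}^{k-u}$. By Hoeffding's bound, a fixed function agrees with membership in $D$ on at least $2/3$ of the $2^u$ inputs with probability at most $e^{-2^u/18}$. Since $2^{2^{u-10}}e^{-2^u/18}<1$, for some $D$ no program has such agreement. By averaging, a $t$-step algorithm for $D$ would contain a program that does. \qed
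\end{proof}

\subsection{Hard Sets by Restrictions}

A \emph{restriction} fixes some of the variables $x_1,\dots,x_k$ and leaves the others free. A \emph{$q$-random} restriction independently leaves each variable free with probability $q$, and otherwise fixes it to a uniformly random bit. A \emph{term} is a conjunction of literals on distinct variables. A \emph{list} is a sequence of terms. Its \emph{value} on an input is the index of the first true term, or $0$ if there is none.

We need H{\aa}stad's switching lemma \cite{Hastad} for this many-valued function. Razborov's proof \cite{Razborov,Primer} yields that version, and we include it for completeness.

\begin{lemma}\label{lem:switch}
Let every term of a list have at most $d$ literals, and let $\rho$ be $q$-random with $q\le1/2$. With probability at least $1-(16qd)^s$, the value of the list under $\rho$ is computed by a decision tree of depth at most $s$.
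\end{lemma}
\begin{proof}
The following procedure finds the value. Take the first term that is not falsified by $\rho$ and the answers received so far. Stop if there is none, or if all its variables are known. Otherwise ask for all its unknown variables in order, and repeat.

Call $\rho$ bad if some run asks at least $s$ questions. For each bad $\rho$ fix such a run and cut it after $s$ questions. Let $C_1,\dots,C_e$ be the terms it handles and $U_1,\dots,U_e$ the disjoint nonempty sets of variables asked for them. Let $\alpha_j$ be the answers on $U_j$, and let $\beta_j$ be the assignment to $U_j$ that agrees with the literals of $C_j$. We encode $\rho$ by the restriction $\rho'=\rho\beta_1\cdots\beta_e$ and an advice string. For each of the $s$ variables, the advice gives its position in its term, its answer, and whether it is the last of its $U_j$. There are at most $(4d)^s$ advice strings.

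The encoding is injective. Suppose we know $\rho\alpha_1\cdots\alpha_{j-1}\beta_j\cdots\beta_e$, as we do for $j=1$. This restriction falsifies all terms before $C_j$. It does not falsify $C_j$, because $\beta_j$ agrees with $C_j$ and the later sets $U_i$ contain no variable of $C_j$. So we can identify $C_j$, read $U_j$ and $\alpha_j$ from the advice, and replace $\beta_j$ by $\alpha_j$. In the end we know all $U_j$, and hence $\rho$.

Finally, $\Pr[\rho]=(2q/(1-q))^s\Pr[\rho']\le(4q)^s\Pr[\rho']$. Summing over all $\rho'$ and all advice strings bounds the probability of a bad $\rho$ by $(16qd)^s$. \qed
\end{proof}

The program is chosen after the text, so the text cannot be tailored to one program. However, one step of any program will be described by lists of bounded size, and there are few such lists. A small sample of restrictions therefore serves all of them. Replacing random restrictions by a small family is a familiar idea in derandomization \cite{AW}.

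Put $q=1/(512s)$. A list is \emph{short} if it has at most $2^{4s}$ terms, each with at most $2s$ literals. A restriction \emph{fails for a list} if the value of the list under it has no decision tree of depth at most $s$. A set $V$ of variables is \emph{large} if $q|V|\ge24s$. A restriction \emph{fails for $V$} if it leaves fewer than $q|V|/2$ variables of $V$ free.

\begin{lemma}\label{lem:sample}
There is a multiset $\mathcal F$ of $2^{13s}$ restrictions such that, for each short list and for each large set, at most a fraction $2^{1-4s}$ of $\mathcal F$ fails.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:switch}, a $q$-random restriction fails for a given short list with probability at most $(32qs)^s=2^{-4s}$. By Chernoff's bound, it fails for a given large set with probability at most $e^{-3s}\le2^{-4s}$.

Draw $2^{13s}$ independent $q$-random restrictions. For a given list or set, Hoeffding's bound with $\delta=2^{-4s}$ shows that the failing fraction exceeds $2^{1-4s}$ with probability at most $\exp(-2^{5s+1})$. There are $3^k$ terms and $2k\le2^s$, so there are at most $(3^k+1)^{2^{4s}}\le2^{2^{5s}}$ short lists. There are at most $2^k\le2^{2^{5s}}$ large sets. Since $2^{2^{5s}+1}\exp(-2^{5s+1})<1$, some sample has the required property. \qed
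\end{proof}

\begin{lemma}\label{lem:hard}
If $t\ge1$ and $k(q/2)^t\ge12s$, there is a $t$-hard set with at most $2^{13st}$ elements.
\end{lemma}
\begin{proof}
A sequence $(\rho_1,\dots,\rho_t)\in\mathcal F^t$ defines subcubes $H_0\supseteq\dots\supseteq H_t$. Here $H_0=\{0,1\}^k$, and $H_j$ is obtained by applying $\rho_j$ to the variables that are still free in $H_{j-1}$. Let $V_j$ be the set of free variables of $H_j$. For each sequence choose one point $x\in H_t$ of even weight, or take $x=0^k$ if $V_t$ is empty. Let $D$ be the set of chosen points. Then $|D|\le2^{13st}$, and $D$ does not depend on any program.

Draw the sequence uniformly at random and let $x$ be its point. Obtain $y$ from $x$ by flipping a uniformly random variable of $V_t$, or the first variable if $V_t$ is empty. We always have $x\in D$, and $y\notin D$ because its weight is odd. An algorithm for $D$ must accept $x$ with probability at least $2/3$ and $y$ with probability at most $1/3$. It therefore suffices to show that each deterministic $t$-step program answers differently on $x$ and $y$ with probability at most $1/6$.

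Fix such a program. Call stage $j$ \emph{good} if both of the following hold.
\begin{enumerate}
\item $|V_j|\ge k(q/2)^j$.
\item On $H_j$, the state of each processor and the content of each cell after $j$ steps is computed by a decision tree of depth at most $s$ over $V_j$.
\end{enumerate}
Stage $0$ is good. Let $1\le j\le t$, and fix $\rho_1,\dots,\rho_{j-1}$ for which stage $j-1$ is good. The set $V_{j-1}$ is large, since $q|V_{j-1}|\ge2k(q/2)^j\ge24s$.

Each leaf of a processor's tree determines the cell it reads in step $j$. Attaching the tree of that cell to the leaf gives a tree of depth at most $2s$ for the new state on $H_{j-1}$. Read as terms, its root-to-leaf paths form a short list whose value determines the new state.

The new trees have at most $p2^{2s}\le2^{3s}$ leaves in total. So at most $2^{3s}$ cells are written in step $j$ on any of the inputs in $H_{j-1}$, however large the memory is. For each such cell we list the paths on which processor $1$ writes to it, then those of processor $2$, and so on, and finally all paths of the tree for its old content. This list has at most $2^{3s}+2^s$ terms, so it is short. By the priority rule, its value determines the new content of the cell. All other cells keep their old trees.

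We have formed at most $2^{3s}+2^s$ lists. They mention only variables of $V_{j-1}$ and do not depend on $\rho_j$. If $\rho_j$ fails neither for one of these lists nor for $V_{j-1}$, then stage $j$ is good. By Lemma~\ref{lem:sample}, the probability of a failure is at most
\[
(2^{3s}+2^s+1)\,2^{1-4s}\le2^{2-s}.
\]
The hypothesis implies $t\le\lg k\le s$. As $s\ge10$, stage $t$ is good except with probability at most $s2^{2-s}<1/12$.

If stage $t$ is good, then $x,y\in H_t$ and $|V_t|\ge12s$. The tree of the answer cell inspects at most $s$ variables on input $x$. The answers can differ only if the flipped variable is one of these, which has probability at most $1/12$. The total is at most $1/6$. \qed
\end{proof}

\subsection{Combining the Bounds}\label{sec:combine}

Let $p\le m^c$ for a constant $c\ge1$, on which the hidden constants below may depend. By Lemma~\ref{lem:read} it remains to show $\lambda(n,m)=O(t^*)$. If $m$ is bounded by a constant or $m>\sqrt n$, then $\lambda(n,m)=O(1)$, and $t^*\ge1$ suffices. So let $m$ be sufficiently large and $m\le\sqrt n$. Then $s=\Theta(\lg m)$ and $k\ge m/3$. By Lemma~\ref{lem:text}, no set with at most $\sqrt n$ elements is $t^*$-hard.

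Take $u=\min\{k,\lfloor\frac12\lg n\rfloor\}\ge\frac13\min\{m,\lg n\}$. As $2^u\le\sqrt n$, Lemma~\ref{lem:count} forces $c_1s2^{t^*}>u$. Taking logarithms,
\begin{equation}\label{eq:count}
\min\{\lg m,\lg\lg n\}\le t^*+\lg\lg m+O(1).
\end{equation}

Likewise, Lemma~\ref{lem:hard} forces $2^{13st^*}>\sqrt n$ or $k(q/2)^{t^*}<12s$. In the first case $t^*=\Omega(\lg n/\lg m)$, and we are done. In the second case
\[
t^*>\frac{\lg(k/(12s))}{\lg(1024s)}=\Omega\Bigl(\frac{\lg m}{\lg\lg m}\Bigr).
\]
In particular $\lg\lg m=O(t^*)$, so \eqref{eq:count} gives $\min\{\lg m,\lg\lg n\}=O(t^*)$. Hence
\[
\lambda(n,m)\le\min\{\lg m,\lg\lg n\}+\frac{\lg m}{\lg\lg m}=O(t^*).
\]
This proves that Theorem~\ref{thm:upper} is optimal.

\begin{theorem}\label{thm:lower}
For every $c\ge1$ there is $\gamma>0$ with the following property. For all $4\le m\le n$ and $1\le p\le m^c$ there is a binary text $T$ of length $n$ such that deciding whether $Q\in\{0,1\}^m$, stored one character per cell, occurs in $T$ takes at least $\gamma\,(m/p+\lambda(n,m))$ steps on a priority CRCW PRAM with $p$ processors. This holds for randomized algorithms with error at most $1/3$, whatever their space, word size and instruction set.
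\end{theorem}

\section{Conclusion}

With concurrent writes, $p\le m^{O(1)}$ processors and one query character per cell, the worst-case time of a text index query is $\Theta(m/p+\lambda(n,m))$. Linear speed-up extends exactly to $p=\Theta(m/\lambda(n,m))$. With $m$ processors, constant time is possible for all texts if and only if $m=O(1)$ or $m=n^{\Omega(1)}$. A deterministic query attains the bound with linear work, linear space and the common write rule. More space, randomization and priority writes each gain at most a constant factor.

Two questions remain. Our hard texts are obtained by the probabilistic method, and it would be useful to have explicit ones. We also do not know whether the same query time can be reached for all $m$ with an index of $O(n\lg\sigma)$ bits.

\end{document}
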